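# The Price of Instance Optimality for Policy Evaluation in Low-Rank Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study policy evaluation in an $n\times n$ contextual bandit with a well-conditioned, incoherent, low-rank reward matrix and an uneven logging distribution $\omega$. Jedra, Réveillard, Stojanovic and Proutiere (2024) proved an error bound that depends on $\omega$ through its smallest entry $\omega_{\min}$. They conjectured that its leading term can be improved to the Cramér–Rao bound of the instance. We determine how many samples this improvement requires. Up to a logarithm, the answer is $T^\star=\bar\rho/(n\omega_{\min})^2$, where $\bar\rho$ is the largest row or column sum of $\omega$. With $T<T^\star$ samples, the best achievable squared error can exceed the Cramér–Rao bound by a factor $T^\star/T$. With uniform contexts and a constant exploration rate the factor is $\sqrt{T^\star/T}$, and $T^\star$ can be of order $n^2$ even at rank one. Polynomial-time estimators match both lower bounds up to logarithms. The obstruction also arises for a random matrix drawn independently of the logging policy. There the optimal error decays as $T^{-3/4}$ over a polynomially long range, and no two-point argument detects it.

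## 1. Introduction

Low-rank structure lets a learner draw conclusions about (context, arm) pairs that were never tried. Jedra et al. (2024), henceforth JRSP, quantified this for contextual bandits whose reward matrix $M$ has rank $r$. One of their tasks is policy evaluation (PE): estimate the value of a target policy $\pi$ from $T$ noisy entries of $M$, drawn from a logging distribution $\omega$.

The leading term of their squared error is $\|\psi_\pi\|_2^2/(\omega_{\min}T)$, where $\psi_\pi$ represents $\pi$ in the tangent space at $M$. This term gives no credit for pairs that are logged often, although a nearly greedy policy spends most of its rounds on such pairs. JRSP conjectured (their Remark D.6) that it can be replaced by $\Gamma/T$. Here $\Gamma=\|\psi_\pi\|^2_{\Lambda^{-1}}$ is the Cramér–Rao variance, which uses all of $\omega$.

For a fixed problem and $T\to\infty$, this is classical parametric efficiency. Low-rank models are meant for samples much smaller than the matrix, so we ask from which $T$ onwards the improvement is possible. The threshold is
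$$T^\star=\frac{\bar\rho}{(n\,\omega_{\min})^2},\qquad \bar\rho=\text{the largest row or column sum of }\omega .$$
We prove the following.

*(a) Popular arms.* Suppose that contexts are uniform and that the logging policy explores uniformly in half of the rounds. Then $O(n\log n)$ samples locate the singular subspaces. Yet every estimator can miss $\Gamma/T$ by a factor $\sqrt{T^\star/T}$, with $T^\star\asymp n^2$, on rank-one matrices (Theorem 5.1).

*(b) General logging distributions.* At every rank $r\ge2$, and throughout the range of $\bar\rho$ and $\omega_{\min}$, the factor can be $T^\star/T$ (Theorem 5.2). On the instances in (a) and (b), no estimator improves on the order of the leading term of JRSP.

*(c) Random matrices.* We give a fixed logging policy with exploration rate $\gamma$ under which a random low-rank matrix is hard. For $n\log n\lesssim\gamma T\lesssim\min(\sqrt{nT},n^3)$, the optimal error is $n^{1/4}(\gamma T)^{-3/4}$ up to a logarithm. Inside this range it is of larger order than the Cramér–Rao bound. It is also of larger order than the change-of-measure bound of JRSP, even if their nonconvex program is solved exactly (Theorem 5.3).

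*(d) Matching algorithms.* The conjectured bound holds, up to a constant and an additive $O(1/T)$, once $T\ge T^\star\log n$ and the subspaces can be located. Below the threshold, our estimators match (a) and (b) up to logarithms (Theorems 4.1 and 4.2).

**Notation.** The norms $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ are the Frobenius, operator and nuclear norms. The largest absolute entry is $\|\cdot\|_{\max}$, and the largest row norm is $\|\cdot\|_{2\to\infty}$. For a matrix $\omega$ with positive entries, $\|X\|_\omega^2=\sum\omega_{ij}X_{ij}^2$ and $\|w\|_{1/\omega}^2=\sum w_{ij}^2/\omega_{ij}$. For a vector, $\|z\|_H^2=z^\top Hz$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the parameters $r,\lambda$ below. We assume that $n$ exceeds such a constant.

## 2. Related Work

**Low-rank policy evaluation.** Besides their upper bound (Theorem 6.2), JRSP prove an instance-dependent lower bound (Theorem 6.3). It relaxes a change-of-measure program (Lemma E.2) by perturbing only one factor of $M$. Xi et al. (2023) allow unlogged pairs, at the cost of a bias term.

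**Inference in matrix completion.** Chen et al. (2019) and Xia and Yuan (2021) construct asymptotically normal estimates of entries and linear forms under uniform sampling. For uneven sampling, Xi et al. (2024) prove entry-specific lower bounds, again by treating one factor as known, and match them for a class of monotone sampling patterns. Chen et al. (2024) treat arbitrary patterns in additive and rank-one models using network flows. A lower bound that treats one factor as known never exceeds the Cramér–Rao bound in order. We know of no earlier result that locates the sample size at which the latter becomes attainable under uneven sampling.

**Ideas we use.** Our estimator is doubly robust (Dudík et al., 2011). It fits different nuisance quantities on different batches (Newey and Robins, 2018) and uses the generalized Nyström formula (see Nakatsukasa, 2020). The mechanism in (a) is that of many weak instruments (see Mikusheva and Sun, 2022). The matching weights are a ridge version of split-sample instrumental variables (Angrist and Krueger, 1995). Results (b) and (c) start from the known fact that a generic $4\times4$ rank-two matrix with its diagonal erased has two completions (Király et al., 2015; see also Bernstein et al., 2020). We study the statistical effect of the places where these completions merge, using a test function in the style of Weiss and Weinstein (1985).

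## 3. Model and Learning Objective

We use the model of JRSP with $n$ contexts, $n$ arms and unit noise level. The reward matrix $M=U\Sigma V^\top$ belongs to
$$\mathcal H=\{M\in\mathbb R^{n\times n}:\ \operatorname{rank}M=r,\ \|M\|_{\max}\le1,\ \sigma_r(M)\ge\lambda n\}.$$
Such a matrix has condition number at most $1/\lambda$. Since $U=MV\Sigma^{-1}$, it also has $\|U\|_{2\to\infty}\le1/(\lambda\sqrt n)$, and likewise for $V$. Up to scaling, these are the homogeneous matrices of JRSP. Our lower bounds hold whenever $\lambda$ is below a constant depending on $r$.

The learner observes $T$ independent triples $(i_t,j_t,y_t)$, where $(i_t,j_t)\sim\omega$ and $y_t=M_{i_tj_t}+\xi_t$ with $\xi_t\sim\mathcal N(0,1)$. The upper bounds hold for any centered 1-subgaussian noise. The distribution $\omega$ is known, and its row marginal is $\rho$. A target policy $\pi$ has value $v^\pi=\langle W,M\rangle$, where $W_{ij}=\rho_i\pi(j|i)$. We put
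$$\gamma=n^2\omega_{\min}>0,\qquad \eta^2=\frac n{\gamma T},\qquad\text{so that}\qquad \frac{T^\star}T=T\bar\rho\,\eta^4. \tag{1}$$
Thus $\gamma$ is the exploration rate, and $\eta$ is the entrywise accuracy that the $\gamma T$ exploratory rounds provide.

Let $\mathcal T=\{UA^\top+BV^\top\}$ be the tangent space at $M$, and let $\Pi$ be the orthogonal projection onto it. The Cramér–Rao variance is
$$\Gamma_\omega=\max_{0\ne X\in\mathcal T}\frac{\langle W,X\rangle^2}{\|X\|_\omega^2}=\min\{\|w\|^2_{1/\omega}:\ W-w\perp\mathcal T\}. \tag{2}$$
The second equality is least-squares duality. In the notation of JRSP, $\Gamma_\omega=\|\psi_\pi\|_{\Lambda^{-1}}^2$ and $\|\psi_\pi\|_2=\|\Pi W\|_F$. Their lower-bound constant $L_{M,\pi}$ satisfies $L_{M,\pi}\le\Gamma_\omega\le\|\psi_\pi\|_2^2/\omega_{\min}$.

For any $w$, the matrix $w+\Pi(W-w)$ is feasible in (2). This gives the first of two inequalities that we use repeatedly:
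$$\Gamma_\omega\le2\|w\|_{1/\omega}^2+\frac{2\|\Pi(W-w)\|_F^2}{\omega_{\min}},\qquad \|\Pi Z\|_F^2\le\|U^\top Z\|_F^2+\|ZV\|_F^2. \tag{3}$$

**Definition 3.1 (Inflation).** $\mathcal I(\omega,\pi,T)$ is the infimum of all $I$ for which some estimator satisfies
$$\mathbb P_M\Big((\hat v-v^\pi)^2\le I\,\frac{1+\Gamma_\omega(M)}T\Big)\ge\frac34\qquad\text{for every }M\in\mathcal H.$$

The added $1$ discounts degenerate targets with $\Gamma_\omega\approx0$, and it only strengthens our lower bounds. Taking $X=M$ in (2) gives $\Gamma_\omega\ge(v^\pi)^2$, so it is immaterial when $|v^\pi|\gtrsim1$.

## 4. Evaluation with Cross-Fitted Weights

### 4.1 Algorithm

Split the data into six batches, numbered $0,\dots,5$, of size $T_0=\lfloor T/6\rfloor$. Each gives an unbiased estimate of $M$:
$$Y_b=\frac1{T_0}\sum_{t\in\text{batch }b}\frac{y_t}{\omega_{i_tj_t}}e_{i_t}e_{j_t}^\top .$$

1. From batch 0, compute rough singular bases $U_0,V_0\in\mathbb R^{n\times r}$ as in Lemma A.1.
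2. Set $P_b=Y_bV_0/\sqrt n$, $Q_b=Y_b^\top U_0/\sqrt n$ and $\widehat K=U_0^\top Y_3V_0/n$. Let $\widehat M=P_1\widehat K^{-1}Q_2^\top$.
3. From batches 3 and 4, compute weights $w$ by one of the two rules below.
4. Output
$$\hat v=\langle W,\widehat M\rangle+\frac1{T_0}\sum_{t\in\text{batch }5}\frac{w_{i_tj_t}}{\omega_{i_tj_t}}\big(y_t-\widehat M_{i_tj_t}\big).$$

If a required inverse does not exist, output $0$.

*Rule A.* Let $\beta=\min\{1,T/(T^\star\log n)\}$ and $\omega'_{ij}=\beta\omega_{ij}+(1-\beta)\omega_{\min}$. Minimize $\|w\|_{1/\omega'}$ subject to $(W-w)Q_3=0$ and $(W-w)^\top P_3=0$.

*Rule B.* Let $\hat p_i$ and $\check p_i$ be the rows of $P_3$ and $P_4$, and let $\tau=C\sqrt{T\bar\rho\log n}$. For each arm $j$, set
$$z_j=\Big(\tau I+\sum_iT\omega_{ij}\,\check p_i\hat p_i^\top\Big)^{-1}\sum_iW_{ij}\hat p_i,\qquad w_{ij}=T\omega_{ij}\,\hat p_i^\top z_j .$$

### 4.2 Guarantees

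**Theorem 4.1.** Let $M\in\mathcal H$ and $\gamma T\ge Cn\log n$. With Rule A, with probability at least $3/4$,
$$(\hat v-v^\pi)^2\lesssim\frac{\Gamma_{\omega'}}T+\eta^4\|W\|_F^2 .$$
Consequently $\mathcal I(\omega,\pi,T)\lesssim1+T^\star\log n/T$.

The consequence follows from $\Gamma_{\omega'}\le\Gamma_\omega/\beta$, from $\|W\|_F^2\le\rho_{\max}\le\bar\rho$, and from (1).

We also have $\Gamma_{\omega'}\le\|\psi_\pi\|_2^2/\omega_{\min}$, so the leading term is never of larger order than that of JRSP. The remainder in the error is at most of order $n/(\gamma T)$, compared with $(n/\gamma)^2T^{-3/4}$ in their Theorem D.7. Taking a median over $O(\log(1/\delta))$ equal parts of the data raises the confidence to $1-\delta$.

**Theorem 4.2.** Assume in addition that $\rho_{\max}\le q\,n\omega_{\min}$, and let the constants depend on $q$. Then
$$\mathcal I(\omega,\pi,T)\lesssim1+\sqrt{T^\star\log n/T}.$$
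This is achieved by Rule A if $T\ge T^\star\log n$, and by Rule B otherwise.

The extra assumption says that contexts are nearly uniform and that $\gamma$ is bounded below. Both theorems are proved in Appendix A.

## 5. Lower Bounds

### 5.1 A Popular Arm

Let $\gamma\le1/2$ and $1\le k\le n/2$. Contexts are uniform. With probability $\gamma$ the logging policy plays a uniform arm. Otherwise it plays arm 1 in the contexts $i\le k$, and arm $i$ in the contexts $i>k$. The target always plays arm 1. Here $\bar\rho\asymp k/n$ and $T^\star\asymp kn/\gamma^2$.

**Theorem 5.1.** Let $r=1$ and $T\ge16n/\gamma^2$. There is a finite family in $\mathcal H$ on which $1+\Gamma_\omega\lesssim\sqrt{nT/k}$. Every estimator errs by at least $\eta/40$, with probability at least $1/3$, on some member of the family. Hence
$$\mathcal I(\omega,\pi,T)\gtrsim\sqrt{T^\star/T}.$$

In the hard instances, the contexts that log arm 1 have small factors with random signs. The Cramér–Rao bound counts their samples as informative, but using those samples requires knowing the signs.

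For $\gamma=1/2$ and $k=\lfloor n/2\rfloor$, Theorems 4.2 and 5.1 show that the inflation is $n/\sqrt T$, up to $\sqrt{\log n}$, whenever $n\log n\lesssim T\le n^2$. Instance optimality can thus require as many samples as the matrix has entries. The proof is in Appendix B.

### 5.2 Cohorts with a Missing Diagonal

Let $r\ge2$, $\ell=r+2$, $\gamma\le1/2$ and $1\le k\le n/\ell$. Cut the first $k\ell$ indices into $k$ *cohorts* of size $\ell$. A pair $(i,j)$ is *logged* if $i$ and $j$ lie in the same cohort, except for the first four diagonal pairs of each cohort.

With probability $\gamma$, the distribution $\omega$ draws a uniform pair. Otherwise it draws a uniform context $i\le k\ell$, and then a uniform arm among those logged for $i$. The target plays arm $i$ in context $i$. Then $\bar\rho\asymp1/k$, which covers the full range from $1/n$ to $1$ up to constants.

**Theorem 5.2.** Let $T\ge n/\gamma$. There is a finite family in $\mathcal H$ on which $1+\Gamma_\omega\lesssim\eta^{-2}$. Every estimator errs by at least $c\eta/\sqrt k$, with probability at least $1/3$, on some member of the family. Hence
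$$\mathcal I(\omega,\pi,T)\gtrsim T^\star/T.$$

*Proof sketch.* For $xy\ne1$, the matrix
$$F(x,y)=\begin{pmatrix}x&1&1&-1\\ 1&y&0&1\\ -1&-1&\frac{y-1}{1-xy}&\frac{x-y}{1-xy}\\ 0&-1&\frac{-1}{1-xy}&\frac{x+1}{1-xy}\end{pmatrix} \tag{4}$$
has rank two. Its last two rows are combinations of the first two, with coefficients $(y-1,x-1)/(1-xy)$ and $(-1,x)/(1-xy)$.

The matrices $F(s,s)$ and $F(-s,-s)$ agree off the diagonal, and their traces differ by about $8s$. For $s\ne0$ the off-diagonal entries determine the matrix locally, which is all that $\Gamma_\omega$ measures. Only exploratory rounds reveal the sign of $s$, and they fail to do so when $|s|\le c\eta$. The full proof is in Appendix C. ∎

The leading term $\|\psi_\pi\|_2^2/(\omega_{\min}T)$ of JRSP is at most $\eta^2$ in Theorem 5.1, since $\|W\|_F^2=1/n$. By (3), it is $O(\eta^2/k)$ in Theorem 5.2. Its order is therefore unimprovable on both families.

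### 5.3 Random Reward Matrices

The instances above are tuned to $T$, but the obstruction does not need tuning. Take the cohort design with $k\ell=n$, so that contexts are uniform and $T^\star\asymp n/\gamma^2$. Let $M=AB^\top$, where all rows of $A$ and $B$ are independent and uniform in the unit ball of $\mathbb R^r$. By the law of large numbers, $M\in\mathcal H$ with probability $1-o(1)$.

**Theorem 5.3.** Let $Cn\log n\le\gamma T\le cn^3$.

(i) Every estimator errs by at least $c\,n^{1/4}(\gamma T)^{-3/4}$, with probability at least $0.3$ over $M$ and the data.

Moreover, the following hold with probability at least $0.99$ over $M$.

(ii) We have $\Gamma_\omega\lesssim\gamma^{-1/2}$. With probability at least $3/4$ over the data, Rule A gives
$$|\hat v-v^\pi|\lesssim\gamma^{-1/4}T^{-1/2}+(n\log n)^{1/4}(\gamma T)^{-3/4}.$$

(iii) Every rank-$r$ matrix $M'$ with $\mathrm{KL}(\mathbb P_M,\mathbb P_{M'})\le1$ satisfies
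$$|\langle W,M'-M\rangle|\lesssim\gamma^{-1/4}T^{-1/2}+(\gamma T)^{-2/3}.$$

For $T\le T^\star$, that is for $\gamma T\lesssim\sqrt{nT}$, parts (i) and (ii) match up to $(\log n)^{1/4}$. In this range, accuracy $\varepsilon$ costs about $n^{1/3}/(\gamma\varepsilon^{4/3})$ samples. The exponent $4/3$ also appears in the remainder of Theorem 6.2 of JRSP, where it comes from the analysis. Here it is the true rate.

When $\gamma T\ll\min(\sqrt{nT},n^3)$, the bound in (iii) is of smaller order than the one in (i). So comparing $M$ with one alternative at a time, as their Lemma E.2 does, cannot give the right answer at constant confidence.

## 6. Conclusion

The PE guarantee of JRSP can be improved to the Cramér–Rao bound from about $T^\star$ samples onwards, and in general no sooner. With uniform contexts, the threshold amounts to $\sqrt{nT}$ exploratory rounds if arms are logged equally often. It rises to $n\sqrt T$ rounds if one arm takes a constant share of the log.

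Our results concern PE only, with fixed rank, square matrices and noise comparable to the rewards. A logarithmic gap remains. For uniform contexts and $\gamma\to0$, we locate the threshold, but we do not determine the exact inflation below it when some arms are popular.

## Appendix A. Proofs for Section 4

Throughout this appendix, $\eta^2\log n$ is below a small constant, by the assumption on $\gamma T$. Recall that $1/(T\omega_{\min})=n\eta^2$.

### A.1 Rough bases and unbiased factors

**Lemma A.1.** From batch 0 one can compute $U_0,V_0$ whose rows have norm at most $1/(\lambda\sqrt n)$, and such that the following holds with probability at least $1-1/n$. There are orthogonal matrices $O,O'$ with $\|U_0-UO\|_F\le1/10$ and $\|V_0-VO'\|_F\le1/10$.

*Proof.* Fix a small constant $\epsilon_0$. Form $Y_0$ with the rewards clipped to $[-R,R]$, where the constant $R$ is large enough that $\|\mathbb EY_0-M\|_{\max}\le\epsilon_0$.

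The centered summands of $Y_0$ have norm at most $L=CRn\eta^2$, and their matrix variance is at most $\nu=CR^2n^2\eta^2$. The matrix Bernstein inequality (Tropp, 2012) bounds their sum by $C(\sqrt{\nu\log n}+L\log n)$ with probability $1-1/n$. Hence $\|Y_0-M\|_{\rm op}\le2\epsilon_0n$.

By Wedin's theorem, the top $r$ left singular vectors of $Y_0$ are within Frobenius distance $C\sqrt r\,\|Y_0-M\|_{\rm op}/\sigma_r(M)\le1/10$ of some $UO$. Project each row onto the ball of radius $1/(\lambda\sqrt n)$. This ball contains the rows of $UO$, so the distance does not increase. The same argument gives $V_0$. ∎

Condition on such $U_0,V_0$, and define
$$P=MV_0/\sqrt n,\qquad Q=M^\top U_0/\sqrt n,\qquad K=U_0^\top MV_0/n .$$
The matrices $U_0^\top U$ and $V^\top V_0$ have singular values in $[0.9,1.1]$. It follows that:

- $M=PK^{-1}Q^\top$ and $\|K^{-1}\|_{\rm op}\lesssim1$;
- the rows of $P$ and $Q$ have norm at most $1.1$, and $\sigma_r(P),\sigma_r(Q)\gtrsim\sqrt n$;
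- $S\perp\mathcal T$ if and only if $SQ=0$ and $S^\top P=0$.

For $b\ge1$ and a fixed $f\in\mathbb R^n$,
$$\mathbb E\|f^\top(P_b-P)\|^2\lesssim\eta^2\|f\|^2,\qquad \mathbb P\big(\|f^\top(P_b-P)\|>C\eta\sqrt{\log n}\,\|f\|\big)\le n^{-3}. \tag{5}$$
The same holds for $Q_b-Q$. Indeed, coordinate $a$ is the centered sum of the independent terms $y_tf_{i_t}(V_0)_{j_ta}/(\sqrt n\,T_0\,\omega_{i_tj_t})$. Their second moments add up to $O(\eta^2\|f\|^2)$. The coefficient of $y_t$ is $O(\eta^2\|f\|)$, and $y_t$ is subgaussian given its position. Bernstein's inequality gives the tail bound.

Let $w^\star$ attain the minimum in (2), for $\omega'$ under Rule A and for $\omega$ under Rule B. Put $S^\star=W-w^\star$, which is deterministic. Note that $\widehat K-K=U_0^\top(P_3-P)/\sqrt n$. By Lemma A.1, (5) and Markov's inequality, there is an event $\mathcal E$ of probability at least $0.9$, determined by batches 0 and 3, on which
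$$\|\widehat K-K\|_F\lesssim\eta/\sqrt n,\qquad \|P_3-P\|_{2\to\infty}+\|Q_3-Q\|_{2\to\infty}\lesssim\eta\sqrt{\log n}, \tag{6}$$
$$\|Z(Q_3-Q)\|_F+\|Z^\top(P_3-P)\|_F\lesssim\eta\|Z\|_F\qquad\text{for }Z\in\{W,S^\star\}. \tag{7}$$
On $\mathcal E$, we have $\|\widehat K^{-1}\|_{\rm op}\lesssim1$ and $\sigma_r(P_3),\sigma_r(Q_3)\gtrsim\sqrt n$.

**Lemma A.2.** Let $w$ depend only on batches 0, 3 and 4, and let $S=W-w$. Given these batches, on $\mathcal E$,
$$\mathbb E(\hat v-v^\pi)^2\lesssim\frac{\|w\|_{1/\omega}^2}T+\eta^2\big(\|SQ\|_F^2+\|S^\top P\|_F^2\big)+\eta^4\|S\|_F^2 .$$

*Proof.* With $\Delta_1=P_1-P$ and $\Delta_2=Q_2-Q$,
$$\widehat M-M=\Delta_1\widehat K^{-1}Q^\top+P\widehat K^{-1}\Delta_2^\top+\Delta_1\widehat K^{-1}\Delta_2^\top+P(\widehat K^{-1}-K^{-1})Q^\top .$$
Take the inner product with $S$. By (5), the first two terms have second moments $O(\eta^2\|SQ\|_F^2)$ and $O(\eta^2\|S^\top P\|_F^2)$. Since $\Delta_1$ and $\Delta_2$ are independent, applying (5) twice bounds the third by $O(\eta^4\|S\|_F^2)$. By (6), the fourth is at most $C\eta\|SQ\|_F$ in absolute value.

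The same computation with $e_ie_j^\top$ in place of $S$ gives $\mathbb E(\widehat M-M)_{ij}^2\lesssim1$. Given $\widehat M$, the estimate $\hat v$ has mean $v^\pi+\langle S,\widehat M-M\rangle$. Its variance is at most $T_0^{-1}\sum_{ij}(w_{ij}^2/\omega_{ij})\big(1+(\widehat M-M)_{ij}^2\big)$. The lemma follows. ∎

### A.2 Proof of Theorem 4.1

Let $\bar\rho'$ be the largest row or column sum of $\omega'$. Since $\bar\rho'\le n\omega_{\min}+\beta\bar\rho$, identity (1) gives
$$T\eta^4\bar\rho'\log n\le\eta^2\log n+1\le2. \tag{8}$$
We work on $\mathcal E$.

*Step 1: The weights are small.* Let $\widehat\Pi$ project onto $\{P_3A^\top+BQ_3^\top\}$. Then $w^\star+\widehat\Pi S^\star$ is feasible for Rule A. Since $S^\star Q=0$ and $S^{\star\top}P=0$, (7) gives
$$\|\widehat\Pi S^\star\|_F^2\lesssim\frac{\|S^\star Q_3\|_F^2+\|S^{\star\top}P_3\|_F^2}n\lesssim\frac{\eta^2}n\|S^\star\|_F^2 .$$
Also $\|S^\star\|_F^2\le2\|W\|_F^2+2\bar\rho'\Gamma_{\omega'}$. Using $\omega'_{ij}\ge\omega_{\min}$ and (8), we obtain
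$$\|w\|_{1/\omega'}^2\lesssim\Gamma_{\omega'}+T\eta^4\|S^\star\|_F^2\lesssim\Gamma_{\omega'}+T\eta^4\|W\|_F^2 .$$

*Step 2: The weights nearly satisfy the true constraints.* Since $SQ_3=0$, we have $SQ=(w-W)(Q_3-Q)$. Cauchy–Schwarz in each row gives
$$\|w(Q_3-Q)\|_F^2\le\bar\rho'\,\|w\|_{1/\omega'}^2\,\|Q_3-Q\|_{2\to\infty}^2 .$$
By (6), (7) and (8),
$$\eta^2\|SQ\|_F^2\lesssim\eta^4\|W\|_F^2+\|w\|^2_{1/\omega'}/T .$$
The same bound holds for $\eta^2\|S^\top P\|_F^2$, using columns. It also holds for $\eta^4\|S\|_F^2$, since $\|w\|_F^2\le\bar\rho'\|w\|^2_{1/\omega'}$. Finally, $\|w\|_{1/\omega}\le\|w\|_{1/\omega'}$. Lemma A.2 and Markov's inequality complete the proof. ∎

### A.3 Proof of Theorem 4.2

By Theorem 4.1 we may assume $T<T^\star\log n$. Then $\eta^2\tau=C\sqrt{T^\star\log n/T}\ge1$. The extra assumption reads $\eta^2T\rho_{\max}\le q$.

*Step 1: Concentration.* Let $p_i$ be the rows of $P$. Fix an arm $j$, write $N_i=T\omega_{ij}$, and define
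$$H=\sum_iN_ip_ip_i^\top,\qquad G=\sum_iN_ip_i\hat p_i^\top,\qquad \widetilde H=\sum_iN_i\check p_i\hat p_i^\top,$$
together with $g=\sum_iW_{ij}p_i$ and $\hat g=\sum_iW_{ij}\hat p_i$.

We have $\eta^2\sum_iN_i^2\le\eta^2T\rho_{\max}\cdot T\bar\rho\le qT\bar\rho$. Apply (5) to batch 3, and then to batch 4 given batch 3. On $\mathcal E$, outside an event of probability $O(n^{-2})$, this gives for all arms
$$\|G-H\|_{\rm op}\le\tau/4,\qquad\|\widetilde H-G\|_{\rm op}\le\tau/4 .$$

*Step 2: Columns.* We have $z_j^\top\hat g=z_j^\top(\widetilde H+\tau I)z_j\ge\frac12\|z_j\|^2_{H+\tau I}$. Therefore
$$\|z_j\|_{H+\tau I}^2\le4\|\hat g\|^2_{(H+\tau I)^{-1}}\le8\|g\|_{H^{-1}}^2+8\|\hat g-g\|^2/\tau .$$
Since $g=\sum_iw^\star_{ij}p_i$, Cauchy–Schwarz gives $\|g\|^2_{H^{-1}}\le\sum_i(w^\star_{ij})^2/N_i$. By (6),
$$\sum_i\frac{w_{ij}^2}{N_i}=\sum_iN_i(\hat p_i^\top z_j)^2\le2\|z_j\|_H^2+C\eta^2T\bar\rho\log n\,\|z_j\|^2\lesssim\eta^2\tau\|z_j\|^2_{H+\tau I}.$$
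Row $j$ of $S^\top P$ is $g-Gz_j=(g-\hat g)+(\widetilde H+\tau I-G)z_j$. Its squared norm is $O(\|g-\hat g\|^2+\tau\|z_j\|^2_{H+\tau I})$.

By (7), the quantities $\|g-\hat g\|^2$ add up over the arms to $O(\eta^2\|W\|_F^2)$. Summing over $j$ gives
$$\frac{\|w\|^2_{1/\omega}}T+\eta^2\|S^\top P\|_F^2\lesssim\eta^2\tau\,\frac{\Gamma_\omega}T+\eta^4\|W\|_F^2 .$$

*Step 3: Rows.* We have $SQ=(w^\star-w)Q$. Cauchy–Schwarz in each row gives
$$\eta^2\|SQ\|_F^2\lesssim\eta^2\rho_{\max}\|w^\star-w\|_{1/\omega}^2\lesssim\big(\Gamma_\omega+\|w\|^2_{1/\omega}\big)/T .$$
Likewise $\eta^4\|w\|_F^2\lesssim\|w\|^2_{1/\omega}/T$, and $\eta^4\|W\|_F^2\le\eta^4\rho_{\max}\lesssim1/T$. Lemma A.2 now gives a conditional mean squared error of order at most $\eta^2\tau(1+\Gamma_\omega)/T$. Markov's inequality completes the proof. ∎

## Appendix B. Proof of Theorem 5.1

Put $x=\eta/10$ and $\theta=(n/(kT))^{1/4}$. The assumption on $T$ gives $\theta\le1/2$ and $x^2\le\gamma$. The family consists of the matrices $M=ab^\top$ with
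$$a_i=\theta\chi_i\ \ (i\le k),\qquad a_i=1\ \ (i>k),\qquad b_1=\pm x,\qquad b_j=1\ \ (j\ge2),$$
where $\chi\in\{\pm1\}^k$. Each has $\|M\|_{\max}\le1$ and $\sigma_1(M)\ge n/2$. Its value is $v^\pi=\bar ab_1$, where $\bar a=\frac1n\sum_ia_i\in[1/4,1]$.

*Step 1: The Cramér–Rao variance.* Let $w_{i1}=\bar a\chi_i/(k\theta)$ for $i\le k$, and let $w$ vanish elsewhere. Then $a^\top(W-w)=0$ and $\|w\|_{1/\omega}^2\le2n/(k\theta^2)$.

The matrix $W-w$ is supported on column 1, and $\|W-w\|_F^2\le4/(k\theta^2)$. Hence
$$\|\Pi(W-w)\|_F^2\le\frac{\|(W-w)b\|^2}{\|b\|^2}\lesssim\frac{x^2}{nk\theta^2}.$$
By (3) and $x^2\le\gamma$, we get $1+\Gamma_\omega\lesssim n/(k\theta^2)=\sqrt{nT/k}$.

*Step 2: The sign of $b_1$ is hard to test.* Draw $\chi$ uniformly, and let $\mathbb P_\pm$ be the law of the data when $b_1=\pm x$. We use the squared Hellinger distance $\mathsf H^2=\int(\sqrt{p_+}-\sqrt{p_-})^2$. It is subadditive over products, at most the KL divergence, and at least the squared total variation distance. The sampled positions have the same law under $\mathbb P_\pm$. Given them, the rows are independent.

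The rows $i>k$ differ only in column 1, where they receive at most $\eta^{-2}$ samples in expectation. They contribute at most $2x^2/\eta^2=0.02$.

Consider a row $i\le k$ with $N$ samples outside column 1 and $N'$ samples in column 1. Put $\alpha=\theta\sqrt N$ and $\alpha'=\theta x\sqrt{N'}$. The two normalized sums of rewards are sufficient statistics. They are $G\sim\mathcal N(\chi_i\alpha,1)$ and $G'\sim\mathcal N(\pm\chi_i\alpha',1)$. Averaging over $\chi_i$ gives the densities
$$p_\pm=p_0\big(1\pm\tanh(\alpha G)\tanh(\alpha'G')\big),$$
where $p_0$ is the product of the two marginal densities.

We have $\mathbb E\tanh^2(\alpha G)\le\min\{1,\alpha^2(1+\alpha^2)\}\le2\alpha^2$, and similarly for $G'$. The row therefore contributes at most
$$\int\frac{(p_+-p_-)^2}{p_++p_-}\le8\alpha^2\alpha'^2=8\theta^4x^2NN' .$$
Since $\mathbb E[NN']\le\eta^{-2}T/n$, these $k$ rows contribute at most $0.08$ in total.

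Thus $\mathsf H^2\le0.1$, and the total variation distance is below $1/3$. Any test for the sign of $b_1$ fails with average probability at least $1/3$. An estimate with error below $x/4=\eta/40$ would reveal that sign. Finally,
$$\mathcal I\gtrsim\frac{\eta^2T}{\sqrt{nT/k}}=\eta^2\sqrt{Tk/n}\asymp\sqrt{T^\star/T}.\qquad∎$$

## Appendix C. Proofs of Theorems 5.2 and 5.3

We write $M=AB^\top$. A cohort has factors $A_c,B_c\in\mathbb R^{\ell\times r}$, and its diagonal block is $A_cB_c^\top$. Its indicator matrix $I_c$ is the identity on the cohort and zero elsewhere. The target is
$$W=\frac\gamma nI+\frac{1-\gamma}{k\ell}\sum_cI_c .$$

### C.1 Two completions that merge

**Lemma C.1.** There are a box $[-s_0,s_0]\times\mathcal Z\subset\mathbb R^{2\ell r}$ with nonempty interior, and a diffeomorphism $(s,\zeta)\mapsto(A_c,B_c)$ defined on a neighborhood of it, with the following properties on the box. All rows of $A_c$ and $B_c$ lie in the open unit ball, and $\sigma_r(A_c),\sigma_r(B_c)\gtrsim1$. The block $F=A_cB_c^\top$ satisfies:

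(a) its logged entries are even functions of $s$;

(b) $\partial_s\operatorname{tr}F\gtrsim1$;

(c) for $s\ne0$, there is a matrix $w_c$ supported on the logged entries, with $\|w_c\|_F\lesssim1/|s|$, such that $I_c-w_c$ is orthogonal to the tangent space at $F$.

*Proof.* Start from $F_0=F(0,0)\oplus I_{r-2}$, with $F(x,y)$ as in (4). Let $J=[\ell]\setminus\{3,4\}$. The $J\times J$ submatrix of $F_0$ is invertible. So the entries with a row or column index in $J$ are coordinates on the rank-$r$ matrices near $F_0$. These entries are $x=F_{11}$, $y=F_{22}$, and all logged entries except $F_{34}$ and $F_{43}$.

By (4), $\partial_yF_{34}=-1$ at $F_0$, so we may replace the coordinate $y$ by $F_{34}$. The coordinates are now $(x,z)$, where $z$ lists all logged entries except $F_{43}$. When $z$ has its value at $F_0$, formula (4) gives $y=x$ and
$$F_{43}=-\frac1{1-x^2},\qquad\operatorname{tr}F=2x+\frac{2x}{1-x^2}+r-2 .$$
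Thus $\partial_xF_{43}=0$, $\partial_x^2F_{43}=-2$ and $\partial_x\operatorname{tr}F=4$ at $F_0$.

By the Morse lemma with parameters, we can replace $x$ by a coordinate $s$, with $\partial_xs>0$, such that $F_{43}=\varphi(z)-s^2$ for a smooth $\varphi$. This gives (a), and (b) on a small box. For $s\neq0$ we have $ds=(d\varphi-dF_{43})/(2s)$. So $d\operatorname{tr}F$ is a combination of the differentials of the logged entries, with coefficients $O(1/|s|)$. This is (c).

Finally, let $D$ consist of the rows of $A_c$ indexed by $J$. Factorizations of $F$ correspond smoothly and bijectively to invertible $D$, through $A_c=F_{\cdot J}F_{JJ}^{-1}D$ and $B_c^\top=D^{-1}F_{J\cdot}$. Take $\zeta=(z,D)$ with $D$ near the identity, and multiply both factors by a small constant. ∎

### C.2 Many ambiguous cohorts

Let $\eta\le1$ and $h=c_0\eta$, where $c_0\le s_0/2$ is a small constant.

**Lemma C.2.** Suppose that $k'\ge1$ cohorts have coordinates $(\chi_cs_c,\zeta_c)$, where $s_c\in[h,2h]$ and $\zeta_c\in\mathcal Z$ are fixed and the signs $\chi_c$ are independent and uniform. Suppose that all other factor rows are fixed in the unit ball. Then every estimator has $|\hat v-v^\pi|\gtrsim\eta\sqrt{k'}/k$ with probability at least $1/3$.

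*Proof.* Since $W$ is diagonal, Lemma C.1(b) gives
$$v^\pi=v(\chi)=v_0+\sum_c\Delta_c\chi_c,\qquad\Delta_c\ge\Delta\asymp h/k .$$
Let $p_\chi$ be the density of the data, and let $\chi^c$ be $\chi$ with sign $c$ flipped. If two reward matrices differ by $d$, the affinity of their data laws is
$$\int\sqrt{pp'}=\Big(1-\sum_{ij}\omega_{ij}\big(1-e^{-d_{ij}^2/8}\big)\Big)^T. \tag{9}$$
Put $R_c=\sqrt{p_{\chi^c}/p_\chi}$ and $Z=\sum_c\chi_cR_c$. Expectations below are over the signs and the data.

*Step 1: One flip.* A flip changes at most $2\ell n$ entries, each by $O(h)$. By Lemma C.1(a), none of them is logged, so all have $\omega_{ij}=\omega_{\min}$. By (9), the affinity is at least $1-CTn\omega_{\min}h^2=1-Cc_0^2\ge199/200$. Hence $\mathbb ER_c^2=1$ and $\mathbb E|R_c-1|\le1/10$. Neighboring laws are also within total variation distance $1/10$.

*Step 2: Two flips.* For $c\ne c'$,
$$\mathbb E[\chi_c\chi_{c'}R_cR_{c'}]=\mathbb E\Big[\chi_c\chi_{c'}\int\sqrt{p_{\chi^c}\,p_{\chi^{c'}}}\Big].$$
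Fix the other signs. The right side becomes half the difference of two affinities: that of $(+,-)$ with $(-,+)$, and that of $(+,+)$ with $(-,-)$.

An entry depends on both signs only if it joins cohort $c$ to cohort $c'$. At all other entries, $|d_{ij}|$ is the same in the two comparisons. There are $2\ell^2$ joining entries, each with weight $\omega_{\min}$ and $|d_{ij}|\lesssim h$. By (9), the difference is at most $CT\omega_{\min}h^2\le1/n$. Therefore $\mathbb EZ^2\le2k'$.

*Step 3: Conclusion.* Let $\varepsilon=\Delta\sqrt{k'}/10$ and $u=\mathbb P(|\hat v-v(\chi)|\le\varepsilon)$.

If $k'<100$, then $\varepsilon<\Delta$, so no estimate succeeds for two neighboring sign vectors. Step 1 gives $u\le0.55$.

Otherwise $\varepsilon\ge\Delta$. Let $f$ clip its argument to $[-3\varepsilon,3\varepsilon]$. The measure $2^{-k'}\sqrt{p_\chi p_{\chi^c}}$ is invariant under flipping sign $c$, so
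$$\mathbb E\big[\chi_cR_cf(v(\chi)-\hat v)\big]=\tfrac12\,\mathbb E\Big[R_c\,\chi_c\big\{f(v(\chi)-\hat v)-f(v(\chi^c)-\hat v)\big\}\Big].$$
The factor $\chi_c\{\cdots\}$ is always nonnegative, and it is at least $2\Delta$ when the estimate succeeds. By Step 1, the expression is at least $\Delta(u-1/10)$. Summing over $c$ and using Step 2,
$$k'\Delta\,(u-1/10)\le\mathbb E\big[Zf(v(\chi)-\hat v)\big]\le3\varepsilon\sqrt{2k'} .$$
Hence $u\le0.1+0.3\sqrt2<2/3$. ∎

### C.3 Proof of Theorem 5.2

Fix $\zeta\in\mathcal Z$, and give cohort $c$ the coordinates $(\chi_ch,\zeta)$. Fill the remaining rows of $A$ and $B$ by repeating the factors at $(0,\zeta)$. Then $A^\top A$ and $B^\top B$ have smallest eigenvalue of order $n$, so all $2^k$ matrices lie in $\mathcal H$. Lemma C.2 with $k'=k$ gives an error of order at least $\eta/\sqrt k$.

To bound $\Gamma_\omega$, let $w=\frac{1-\gamma}{k\ell}\sum_cw_c$, with $w_c$ from Lemma C.1(c). A matrix in $\mathcal T$ restricts on each cohort to a tangent vector of that block, so $I_c-w_c\perp\mathcal T$. Hence $\Pi(W-w)=\Pi(\gamma I/n)$, whose squared norm is at most $2r\gamma^2/n^2$.

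Logged entries have $\omega_{ij}\gtrsim1/k$, so $\|w\|^2_{1/\omega}\lesssim h^{-2}$. By (3), $1+\Gamma_\omega\lesssim\eta^{-2}$. Therefore $\mathcal I\gtrsim T\eta^4/k\asymp T^\star/T$. ∎

### C.4 Nearly singular cohorts are rare

Now let the factors be random. Let $p,q\in\mathbb R^{\ell\times2}$ be orthonormal bases for the orthogonal complements of the column spaces of $A_c$ and $B_c$. Denote their rows by $p_i,q_i$. Let $x_c\le1$ be the smallest singular value of the map
$$\mathcal D:\ \mathbb R^{2\times2}\to\mathbb R^4,\qquad Z\mapsto(p_i^\top Zq_i)_{i\le4}.$$

**Lemma C.3.** For all $x>0$, $\mathbb P(x_c\le x)\lesssim x$.

*Proof.* The density of the factors is at most a constant times the standard Gaussian density, so we may assume that they are Gaussian. The two complements are then independent uniform planes. Represent them as the column spans of independent Gaussian matrices $G,H\in\mathbb R^{\ell\times2}$, with rows $g_i,h_i$. The spans are independent of $G^\top G$ and $H^\top H$.

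Let $\mathcal D'$ be the map built from $g_i,h_i$. Its smallest singular value is at most $\|G\|_{\rm op}\|H\|_{\rm op}\,x_c$. By independence,
$$\mathbb P(x_c\le x)\;\mathbb P\big(\|G\|_{\rm op}\|H\|_{\rm op}\le1\big)\le\mathbb P\big(\sigma_{\min}(\mathcal D')\le x\big).$$
On the last event, one of the four matrices $g_ih_i^\top$ is within $2x$ of the span of the other three. By symmetry, it suffices to treat the fourth. Let $Z_0$ be a unit normal to the first three. Conditioning on $h_4$, and then integrating it in polar coordinates, gives
$$\mathbb P\big(|g_4^\top Z_0h_4|\le2x\mid Z_0\big)\le2x\,\mathbb E_{h_4}\|Z_0h_4\|^{-1}\lesssim x\log\frac e{\sigma_2(Z_0)}\le x\log\frac e{|\det Z_0|}.$$

We can write $Z_0=\widetilde Z/\|\widetilde Z\|_F$, where the entries of $\widetilde Z$ are cofactors, and hence polynomials in $(g_i,h_i)_{i\le3}$. The polynomial $\det\widetilde Z$ is not identically zero. Indeed, take $g_i=h_i$, pairwise nonparallel. The three matrices then span the symmetric matrices, so $\widetilde Z$ is antisymmetric and nonzero.

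The logarithm of the absolute value of a nonzero polynomial is integrable under the Gaussian measure. So $\mathbb E\log(e/|\det Z_0|)<\infty$, and the lemma follows. ∎

### C.5 Proof of Theorem 5.3

*Part (i).* In the coordinates of Lemma C.1, the density of a cohort is bounded below on the box. Its law is therefore a mixture that puts weight $p_0\asymp\eta$ on the uniform distribution over $\{h\le|s|\le2h\}\times\mathcal Z$. Call a cohort marked if it is drawn from this component.

The assumption $\gamma T\le cn^3$ makes $n\eta$ larger than any prescribed constant. So, with probability at least $0.9$, the number of marked cohorts satisfies $k'\ge p_0k/2\asymp n\eta$. Condition on everything except the signs of $s$ in the marked cohorts. These signs are independent and uniform. With conditional probability at least $1/3$, Lemma C.2 gives an error of order at least
$$\eta\sqrt{n\eta}/n=n^{1/4}(\gamma T)^{-3/4}.$$

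*Weights for (ii) and (iii).* Here $W=I/n$. For a cohort with $x_c>0$, solve $\mathcal DZ=\frac1n\mathbf 1$ and put $S_c=pZq^\top$, extended by zeros. Then $S_c\perp\mathcal T$ and $\|S_c\|_F\le2/(nx_c)$. The matrix $I_c/n-S_c$ is supported on logged entries. For a threshold $x>0$, define
$$w=\sum_{c:\,x_c>x}(I_c/n-S_c).$$

Lemma C.3 gives $\mathbb E[x_c^{-2}\mathbf 1\{x_c>x\}]\lesssim1/x$. It also shows that the expected number of cohorts with $x_c\le x$ is $O(nx)$. Only these cohorts contribute to $\Pi(W-w)$. By (3), incoherence and Markov's inequality, for each fixed $x$ we have, with probability at least $0.999$, that $M\in\mathcal H$ and
$$\|w\|^2_{1/\omega}\lesssim\frac1x,\qquad\|\Pi(W-w)\|_F^2\lesssim\frac x{n^2}. \tag{10}$$
We use (10) for three values of $x$.

*Part (ii).* By (3) and (10), $\Gamma_\omega\lesssim1/x+x/\gamma$. Taking $x=\sqrt\gamma$ gives $\Gamma_\omega\lesssim\gamma^{-1/2}$.

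Since $\omega'\ge\beta\omega$ and $\omega'_{ij}\ge\omega_{\min}$, we likewise have $\Gamma_{\omega'}\lesssim1/(\beta x)+x/\gamma$. Taking $x=\sqrt{\gamma/\beta}$ gives
$$\frac{\Gamma_{\omega'}}T\lesssim\frac1{T\sqrt{\beta\gamma}}\lesssim\frac1{\sqrt\gamma\,T}+\frac{\sqrt{n\log n}}{(\gamma T)^{3/2}} .$$
The remainder $\eta^4\|W\|_F^2=\eta^4/n$ is smaller than the last term. Theorem 4.1 gives the claim.

*Part (iii).* Let $X=M'-M$. The KL divergence is $T\|X\|_\omega^2/2$, so $\|X\|^2_\omega\le2/T$ and $\|X\|_F^2\le2n\eta^2$. In particular, $\|X\|_{\rm op}\le\sigma_r(M)/2$.

Write $X$ in blocks with respect to $(U,U_\perp)$ and $(V,V_\perp)$. Since $M'$ has rank $r$, we have $X_{22}=X_{21}(\Sigma+X_{11})^{-1}X_{12}$. Hence
$$\|X-\Pi X\|_*\le2\|X\|_F^2/\sigma_r(M)\lesssim\eta^2 .$$
For $x\le1$, the matrix $W-w$ is block diagonal with operator norm $O(1/(nx))$. By (10),
$$\begin{aligned}|\langle W,X\rangle|&\le\|w\|_{1/\omega}\|X\|_\omega+\|\Pi(W-w)\|_F\|X\|_F+\|W-w\|_{\rm op}\|X-\Pi X\|_*\\&\lesssim\frac1{\sqrt{xT}}+\sqrt{\frac x{\gamma T}}+\frac1{\gamma Tx}.\end{aligned}$$
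Taking $x=\max\{\sqrt\gamma,(\gamma T)^{-1/3}\}$ completes the proof. ∎
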